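\documentclass{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{lemmaagain}{Lemma \ref{fixed}}

\newcommand{\Keywords}[1]{\par\medskip\noindent{\small{\bf Keywords\/}: #1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\title{A Short Proof of the Optimality Equation for a Compound Poisson Shock Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A system that is damaged by random shocks can be kept in service by repairs, whose times and sizes are chosen to maximize a discounted profit. For compound Poisson damage, Junca and Sanchez-Silva characterized the optimal profit as the unique non-negative bounded solution of a quasi-variational inequality that vanishes at the failure level. This paper gives an elementary proof. The inequality is rewritten as the fixed point equation of a contraction, and a single telescoping sum identifies the fixed point with the optimal profit. Neither a dynamic programming principle nor Dynkin's formula is needed. The state space is a compact interval, the benefit rate is continuous, non-negative and zero at failure, and the repair cost is continuous and strictly positive. Failure is permanent, and the inequality is imposed at the working levels. An example shows that it can be false at the failure level if the intervention operator allows repairs there.
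\Keywords{Impulse control, compound Poisson process, maintenance, contraction, uniformization}
\end{abstract}

\section{Introduction}

Structures exposed to earthquakes, storms or impacts lose capacity in sudden steps. An operator who monitors such a structure has to decide when to repair it and by how much, weighing the cost of the work against the loss of service and the risk of failure.

Junca and Sanchez-Silva \cite{JS} formulated this decision as an \textit{impulse control} problem for a compound Poisson process. Their main result (Theorems 4.1 and 4.2 of \cite{JS}) says that the value function solves a quasi-variational inequality, and that no other non-negative bounded solution vanishes at the failure level. Their proof starts from a dynamic programming lemma, based on the strong Markov property. It continues with the martingale associated with the generator, optional sampling, and Dynkin's formula for both the free and the controlled process. The lemma passes a supremum through an expectation, a step that calls for measurability of the value function and a measurable choice of nearly optimal policies. The same lemma supports the extension to progressive deterioration in \cite{Junca}.

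Impulse control of general jump processes has been studied by Yushkevich \cite{Yush} and by Dufour and Piunovskiy \cite{DP}, among others. The latter work is the closest to ours, since it first constructs a semicontinuous solution and then identifies it with the value. The identification uses a point process on an extended state space, its predictable projection, a non-explosion result and a Dynkin formula. Other authors reduce the control problem to a simpler one by matching strategies between two models; see \cite{Feinberg} for controlled jump rates and \cite{PZ} for impulses. A lighter formulation for finite state and action spaces is given in \cite{FSJH}.

This paper proves the result of \cite{JS} from the contraction principle, the superposition of two Poisson processes and basic integration theory. We replace the discount by an exponential horizon, merge this horizon with the shocks into one Poisson clock, and record the level of the system \textit{just before} each tick. However complicated the policy, this level is independent of what the tick brings. The profit of every policy is then given by one discrete sum, from which both the upper and the lower bound on the value are read off. All the history-dependent policies of \cite{JS} are covered, and the shock distribution is arbitrary. We need a continuous non-negative benefit that is zero at failure and a continuous positive cost, but not the monotonicity and concavity assumed in \cite{JS}. The statement in \cite{JS} needs one correction, at the failure level itself, which is explained in the Remark of section \ref{optimal}.

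The individual tools are classical. The common clock is the uniformization device of Lippman \cite{Lippman} and Serfozo \cite{Serfozo}. Contractions, random horizons and telescoping sums are standard in discounted dynamic programming \cite{Blackwell,Puterman}. Operators that look one jump ahead are used for impulse control in \cite{CD}, and strings of impulses are treated as single actions in \cite{DP,FSJH}. What is offered here is a combination of these tools that applies directly to policies given by stopping times.

Section \ref{model} sets up the model and section \ref{prelim} contains two lemmas. The characterization is proved in section \ref{optimal}. Section \ref{numerical} records an error bound, section \ref{example} solves an example, and section \ref{summary} concludes.

\section{Impulse Control Model}\label{model}

The performance of the system is a number in $[0,O]$, where $O>0$ is the best level and $0$ stands for failure. Without maintenance, a system that starts at $r$ follows
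\[
R_t=r-\sum_{i=1}^{N_t}S_i,\qquad R_{0-}=r.
\]
Here $N$ is a Poisson process of rate $\lambda>0$, and the $S_i$ are independent of each other and of $N$, with common distribution $F$ on $(0,\infty)$. We realize $R$ on the canonical space of interarrival times and sizes, and put $\mathcal{F}_t=\sigma\{R_{s-}:s\le t\}$.

\begin{definition}
An impulse control is a sequence $\nu=\{(\tau_i,\zeta_i)\}_{i\ge1}$, where $0\le\tau_1\le\tau_2\le\dots\le\infty$ are $\mathcal{F}_t$-stopping times and each repair size $\zeta_i\ge0$ is $\mathcal{F}_{\tau_i}$-measurable.
\end{definition}

The failure time and the controlled process are
\[
\tau^\nu=\inf\Big\{t\ge0:R_t+\sum_{\tau_i<t}\zeta_i\le0\Big\},\qquad
R^\nu_t=\Big(R_t+\sum_{\tau_i\le t}\zeta_i\Big)I_{\{t<\tau^\nu\}}.
\]
Thus a failed system stays at $0$. Simultaneous interventions are performed one after another, so the $i$th intervention acts on the level $\rho_i=R_{\tau_i}+\sum_{j<i}\zeta_j$, which is written $R^\nu_{\tau_i-}$ in \cite{JS}.\footnote{Our formulas put a shock before an intervention made at the same instant. This does not change the model, because such ties have probability zero. Indeed, fix all shock sizes and all interarrival times except the $n$th. If $\tau_i$ equalled the $n$th shock time for two values $t<t'$ of that time, the two paths would agree on $[0,t)$, yet only one would belong to $\{\tau_i\le t\}\in\mathcal{F}_t$. So there is at most one such value, and Fubini's theorem applies.} The control is \textit{admissible}, written $\nu\in\mathcal{I}$, if $\zeta_i\le O-\rho_i$ whenever $\tau_i<\tau^\nu$.

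The benefit rate $G$ is continuous and non-negative on $[0,O]$, with $G(0)=0$. The cost $C(r,\zeta)$ of raising the level from $r$ to $r+\zeta$ is continuous and strictly positive on the triangle $\{r,\zeta\ge0,\ r+\zeta\le O\}$, so that $c:=\min C>0$. Given a discount rate $\delta>0$, the expected profit is
\begin{equation}\label{profit}
J(r,\nu)=\E\Big[\int_0^\infty e^{-\delta t}G(R^\nu_t)\,dt-\sum_{\tau_i<\tau^\nu}e^{-\delta\tau_i}C(\rho_i,\zeta_i)\Big],
\end{equation}
possibly $-\infty$, and the \textit{value function} is $V(r)=\sup_{\nu\in\mathcal{I}}J(r,\nu)$. Clearly $V(0)=0$ and $0\le V\le\|G\|/\delta$, where $\|\cdot\|$ is the supremum norm.

\section{Preliminaries}\label{prelim}

Let $\mathcal{B}$ be the class of bounded functions $f$ on $[0,O]$ with $f(0)=0$ for which the integrals below exist; Borel measurability is enough for this. The \textit{intervention operator} and the \textit{generator} are
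\begin{align*}
\cM f(r)&=\sup_{0\le\zeta\le O-r}\{f(r+\zeta)-C(r,\zeta)\},\\
\cA f(r)&=\lambda\Big(\int_0^rf(r-s)\,dF(s)-f(r)\Big).
\end{align*}
The first formula makes sense for every bounded $f$. The equation to be studied is
\begin{equation}\label{qvi}
\min\{\delta f(r)-\cA f(r)-G(r),\ f(r)-\cM f(r)\}=0 .
\end{equation}
Put $q=\lambda/(\lambda+\delta)<1$ and, for $f\in\mathcal{B}$,
\begin{equation}\label{L}
\cL f(r)=(1-q)\frac{G(r)}{\delta}+q\int_0^\infty f\big((r-s)^+\big)\,dF(s).
\end{equation}
Since $\delta f-\cA f-G=(\lambda+\delta)(f-\cL f)$, equation \eqref{qvi} says that $f=\max\{\cL f,\cM f\}$.

A \textit{plan} is a finite list $u=(u_1,\dots,u_m)\in[0,1]^m$, $m\ge0$, of successive repairs, the $j$th of which removes a fraction $u_j$ of the remaining damage. From $r_0=r$ it passes through the levels $r_j=r_{j-1}+u_j(O-r_{j-1})$. Its final level and its cost are
\[
y_u(r)=r_m,\qquad k_u(r)=\sum_{j=1}^mC(r_{j-1},r_j-r_{j-1}).
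\]
Every finite string of admissible repairs has this form. For $f\in\mathcal{B}$ define $\cT f(0)=0$ and
\begin{equation}\label{T}
\cT f(r)=\sup_u\{\cL f(y_u(r))-k_u(r)\}=\sup_{m\ge0}\cM^m\cL f(r),\qquad r>0.
\end{equation}
It is immediate from \eqref{L} and \eqref{T} that
\begin{equation}\label{contraction}
\|\cT f-\cT g\|\le q\|f-g\|,\qquad f,g\in\mathcal{B}.
\end{equation}
The first lemma involves no probability. Its short proof is in the Appendix.

\begin{lemma}\label{fixed}
\begin{enumerate}
\item[(a)] A function $f\in\mathcal{B}$ solves \eqref{qvi} on $(0,O]$ if and only if $f=\cT f$.
\item[(b)] $\cT$ has a non-negative lower semicontinuous fixed point $w\in\mathcal{B}$.
\item[(c)] For each $\epsilon>0$ there is a countably valued Borel choice of plans $u=u(r)$ such that $\cL w(y_u(r))-k_u(r)>w(r)-\epsilon$ for all $r\in(0,O]$.
\end{enumerate}
\end{lemma}

We now introduce the clock. Take a Poisson process of rate $\delta$, independent of $R$, and let $\kappa$ be its first point. Merge its points with the shock times into \textit{ticks} $\theta_1<\theta_2<\cdots$, and set $\theta_0=0$. By the superposition property, the ticks form a Poisson process of rate $\lambda+\delta$, and each tick is a shock with probability $q$, independently of the types of the other ticks, of all tick times and of the $S_i$. In particular the event
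\[
E_n=\{\kappa>\theta_n\}=\{\text{the first $n$ ticks are shocks}\}
\]
has probability $q^n$.

Fix $r\in[0,O]$ and $\nu\in\mathcal{I}$. For $n\ge0$ put
\[
Y_n=R^\nu_{\theta_{n+1}-},\qquad X_0=r,\qquad X_{n+1}=(Y_n-S_{n+1})^+,
\]
and let $K_n\in[0,\infty]$ be the undiscounted cost of the interventions made before failure during $[\theta_n,\theta_{n+1})$. On $E_n$, the system enters this period at level $X_n$ and is brought to level $Y_n$ at cost $K_n$.

\begin{lemma}\label{identity}
For every Borel function $f\in\mathcal{B}$,
\begin{equation}\label{sum}
f(r)-J(r,\nu)=\sum_{n\ge0}\E\big[\big(f(X_n)-\cL f(Y_n)+K_n\big)I_{E_n}\big],
\end{equation}
where both sides may be $+\infty$.
\end{lemma}

\begin{proof}
The time $\kappa$ is independent of $R$, and hence of $\nu$, and $P(\kappa>t)=e^{-\delta t}$. A path of $R^\nu$ has only countably many jumps, so Fubini's theorem turns \eqref{profit} into
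\begin{equation}\label{killed}
J(r,\nu)=\frac1\delta\E[G(R^\nu_{\kappa-})]-\sum_{n\ge0}\E[K_nI_{E_n}].
\end{equation}

For each $t$, the level $R^\nu_t$ is a measurable function of $(R_s)_{s\le t}$. On the event $E_n\cap\{t<\theta_{n+1}\}$ this piece of path is determined by $\theta_1,\dots,\theta_n$ and $S_1,\dots,S_n$. Letting $t\uparrow\theta_{n+1}$ through the rationals, we see that $Y_nI_{E_n}$ is a measurable function of the tick times, the first $n$ types and $S_1,\dots,S_n$. Condition on these variables. On $E_n$, the next tick is $\kappa$ with probability $1-q$, and otherwise it is a shock whose size has distribution $F$. By \eqref{L},
\[
\E[\cL f(Y_n)I_{E_n}]=\frac1\delta\E\big[G(R^\nu_{\kappa-})I_{\{\kappa=\theta_{n+1}\}}\big]+\E[f(X_{n+1})I_{E_{n+1}}].
\]
Each term is bounded by a constant times $q^n$, so we may sum over $n$:
\[
\sum_{n\ge0}\E[\cL f(Y_n)I_{E_n}]=\frac1\delta\E[G(R^\nu_{\kappa-})]+\sum_{n\ge0}\E[f(X_n)I_{E_n}]-f(r).
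\]
Together with \eqref{killed}, this is \eqref{sum}.
\end{proof}

\section{Optimal maintenance policy}\label{optimal}

Take for $f$ the fixed point $w$ of Lemma \ref{fixed}. The quantity
\[
D_n=w(X_n)-\big(\cL w(Y_n)-K_n\big)
\]
in \eqref{sum} then measures how far the repairs of period $n$ fall short of the best plan. It is never negative, and its mean is small if a good plan is carried out soon after each shock. These two observations give the first half of the characterization.

\begin{theorem}\label{existence}
Under the assumptions of section \ref{model}, $V=w$. In particular, $V$ is lower semicontinuous and solves \eqref{qvi} for all $r\in(0,O]$.
\end{theorem}

\begin{proof}
Let $\nu\in\mathcal{I}$. We check that $D_n\ge0$ on $E_n$. If $X_n=0$, the system has failed and $Y_n=K_n=D_n=0$. If $X_n>0$ and period $n$ contains infinitely many interventions, then $K_n=D_n=\infty$, because $C\ge c$. Otherwise its interventions form a plan from $X_n$ to $Y_n$ with cost $K_n$, and $\cL w(Y_n)-K_n\le\cT w(X_n)=w(X_n)$. Hence \eqref{sum} gives $J(r,\nu)\le w(r)$, and $V\le w$.

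For the converse, fix $\epsilon>0$ and take $u(\cdot)$ from Lemma \ref{fixed}(c). Let $\nu^\epsilon$ be the following policy. Start a timer of length $\epsilon$ at time $0$, and restart it at every shock. When the timer runs out, if the level $x$ just before that instant is positive, carry out the plan $u(x)$ at once. Make no other interventions. The times and sizes of the interventions made in $[0,t]$ are Borel functions of the shocks in $[0,t)$, so $\nu^\epsilon\in\mathcal{I}$.

Almost surely on $E_n$ we have the following alternative. If $\theta_{n+1}-\theta_n>\epsilon$, then either $X_n=0$ or the plan $u(X_n)$ is carried out in period $n$, so $D_n\le\epsilon$. If $\theta_{n+1}-\theta_n\le\epsilon$, nothing is done in that period, and $D_n=w(X_n)-\cL w(X_n)\le\|w\|$. The second case is independent of $E_n$ and has probability at most $(\lambda+\delta)\epsilon$. By \eqref{sum},
\[
w(r)-J(r,\nu^\epsilon)\le\sum_{n\ge0}q^n\big(\epsilon+(\lambda+\delta)\epsilon\|w\|\big)=\frac{1+(\lambda+\delta)\|w\|}{1-q}\,\epsilon .
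\]
Letting $\epsilon\to0$ gives $V\ge w$.
\end{proof}

\paragraph*{Remark} In \cite{JS} the equation is also asserted at $r=0$, together with $V(0)=0$. At that point the left side of \eqref{qvi} is $\min\{0,-\cM V(0)\}$. If only $\zeta=0$ is allowed in $\cM V(0)$, as befits a system that cannot be repaired after failure, then $\cM V(0)=-C(0,0)$ and Theorem \ref{existence} holds on all of $[0,O]$. With the unrestricted operator, the equation holds at $0$ exactly when $\cM V(0)\le0$. Section \ref{example} shows that this can fail under the hypotheses of \cite{JS}.

\medskip
The second half of the characterization needs no further probability, and no sign condition on the solution.

\begin{theorem}\label{uniqueness}
Under the assumptions of section \ref{model}, let $g$ be a bounded function on $[0,O]$ with $g(0)=0$ that solves \eqref{qvi} on $(0,O]$. Then $g=V$.
\end{theorem}

\begin{proof}
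The equation presupposes that $\cA g$ is defined, so $g\in\mathcal{B}$. By Lemma \ref{fixed}(a) and Theorem \ref{existence}, both $g$ and $V$ are fixed points of $\cT$. Then \eqref{contraction} gives $\|g-V\|\le q\|g-V\|$, and $q<1$.
\end{proof}

\section{Numerical solution}\label{numerical}

The proof supplies an approximation with an explicit error. If $V_0=0$ and $V_{n+1}=\cT V_n$, then \eqref{contraction} and the monotonicity of $\cT$ give
\[
0\le V-V_n\le q^n\|G\|/\delta .
\]
Since $0\le\cL V_n\le\|G\|/\delta$, a plan with more than $\|G\|/(\delta c)$ steps is worse than the empty plan and can be left out of \eqref{T}. For the rates $\lambda=0.5$ and $\delta=0.2$ used in \cite{JS}, $q=5/7$. The bound concerns the exact iteration and does not include the error of a spatial grid.

\section{Illustrative example}\label{example}

Let $O=1$ and $\lambda=\delta=1/2$, let every shock have size $1$, and take
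\[
G(r)=r,\qquad C(r,\zeta)=\frac{1+r+\zeta}{8}.
\]
These data satisfy all the hypotheses of \cite{JS}. The first shock is fatal, so $\cL f(r)=r$ for every $f\in\mathcal{B}$. A non-empty plan ending at $y$ costs at least $(1+y)/8$, so it contributes at most $y-(1+y)/8\le3/4$ to \eqref{T}. A single full repair gives exactly $3/4$. Therefore
\[
V(r)=\cT V(r)=\max\{r,3/4\}\quad\text{for }0<r\le1,\qquad V(0)=0 .
\]
The intervention region $\{r>0:V(r)=\cM V(r)\}$ is $(0,3/4]$. The unrestricted operator gives $\cM V(0)=3/4>V(0)$, so the qualification at $r=0$ cannot be dropped.

\section{Summary and conclusions}\label{summary}

The characterization of the value function rests on two facts. Every repair costs at least $c>0$, which makes the quasi-variational inequality equivalent to the fixed point equation of a contraction. And no policy can anticipate the outcome of the next tick, which gives the identity \eqref{sum}. The first fact yields existence and uniqueness of a solution, and the second shows that this solution is the value. The argument also shows that one plan, carried out shortly after the start and after each shock, brings the profit as close to the optimum as desired, uniformly in the initial level.

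\appendix
\section*{Appendix}

\begin{lemmaagain}
\begin{enumerate}
\item[(a)] A function $f\in\mathcal{B}$ solves \eqref{qvi} on $(0,O]$ if and only if $f=\cT f$.
\item[(b)] $\cT$ has a non-negative lower semicontinuous fixed point $w\in\mathcal{B}$.
\item[(c)] For each $\epsilon>0$ there is a countably valued Borel choice of plans $u=u(r)$ such that $\cL w(y_u(r))-k_u(r)>w(r)-\epsilon$ for all $r\in(0,O]$.
\end{enumerate}
\end{lemmaagain}

\begin{proof}
(a) We work on $(0,O]$, which repairs never leave. The operator $\cM$ commutes with pointwise suprema. If $f=\cT f$, then $\cM f=\sup_{m\ge1}\cM^m\cL f$, and so $f=\max\{\cL f,\cM f\}$. Conversely, substituting this last equation repeatedly into its own second term gives
\[
f=\max\{\cL f,\cM\cL f,\dots,\cM^{m-1}\cL f,\cM^mf\}.
\]
Since $\cM^mf\le\|f\|-mc\to-\infty$, it follows that $f=\cT f$.

(b) The bounded, non-negative, lower semicontinuous functions on $[0,O]$ that vanish at $0$ form a complete metric space under the supremum norm. Let $f$ be one of them. By Fatou's lemma, $\cL f$ is lower semicontinuous. For plans of a fixed length, $y_u(r)$ and $k_u(r)$ are continuous in $(r,u)$, so $\cL f(y_u(r))-k_u(r)$ is lower semicontinuous in $(r,u)$. Hence the supremum $\cT f$ is lower semicontinuous on $(0,O]$. Moreover $0\le\cL f\le\cT f\le\|\cL f\|$ and $\cT f(0)=0$, so $\cT f$ is bounded, non-negative and lower semicontinuous at $0$ as well. Thus $\cT$ maps the space into itself, and by \eqref{contraction} and the contraction principle it has a fixed point $w$ there.

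(c) For a given $r$, some plan satisfies the strict inequality, because $w=\cT w$. By the lower semicontinuity in $u$ just noted, so does some plan with rational entries. Enumerate the rational plans, including the empty one, and let $u(r)$ be the first that satisfies the inequality. Each plan satisfies it on a Borel set of levels, so this choice is Borel.
\end{proof}

\end{document}
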